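# Linear-Quadratic Mean-Field Games with Intermittently Observed Common Noise: Lower Bounds and a Sharp Threshold for the Filter Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the linear-quadratic mean-field game of Li, Nie, Wang and Yan, in which the state may multiply a common noise. No agent observes that noise, and the proposed strategies use a filter of the same dimension as the state. We let each of the $N$ agents see the increments of the common noise on its own deterministic set of times. We study the least Nash error attainable with linear filters of order $r$, in the worst case over these sets. If the control weight is large enough, this error is $O(1/r+1/N)$. A two-dimensional example shows that the term $1/r$ cannot be improved.

The example has a coupling parameter $\rho>0$, and its equilibrium is always unique. For large $N$, its error has exact order $1/r$ if $\rho<8$. If $\rho>8$, the error is at least of order $r^{-\gamma}$ with $\gamma<1$, and $\gamma\to0$ as $\rho\to\infty$. The exact equilibrium can require order $2^{N-1}$. The polynomial lower bounds also hold for nonlinear strategies with $r$ bits of memory. Finally, we transfer the lower bounds to a scalar network security model.

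**Keywords:** common noise, incomplete information, mean-field game, filter order, $\varepsilon$-Nash equilibrium

## 1 Introduction

Mean-field games (MFGs), due to Lasry and Lions [9] and Huang, Malhamé and Caines [6], supply approximate Nash equilibria whose complexity does not grow with the population. In the linear-quadratic (LQ) case, an agent typically runs a linear filter of fixed dimension, and the Nash error vanishes as $N\to\infty$.

This picture has been extended to incomplete information. Huang and Wang [5] treated partial information with an additive common noise. Bensoussan, Feng and Huang [1] allowed noisy state observations. Li, Nie and Wu [11] studied controlled diffusions, and Chen, Nie and Wu [2] considered indefinite weights with a common noise seen by all agents.

Our starting point is the work of Li, Nie, Wang and Yan [10]. There the state and the control may multiply a common noise that nobody observes. They obtain a Nash error $O(N^{-1/2})$ and propose a feedback of an $n$-dimensional filter, where $n$ is the state dimension. They study solvability in two regimes. One imposes smallness conditions, including one on the inverse control weight [10, Theorem 2.2]. The other requires a scalar mean-field coupling that acts on the state only through the drift [10, Theorem 3.3].

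We ask how far filters of fixed order can go when different agents glimpse the common noise at different times. An agent must then estimate what the others have estimated, a difficulty familiar from Townsend [17] and Morris and Shin [13]. For LQ teams on graphs with independent additive noises, Lamperski and Lessard [8] split the noise according to the set of agents who know it. They obtain optimal controllers whose memory is polynomial in the number of agents. With multiplicative noise, a product of two increments is known only to those who saw both, so intersections of these sets appear. We are not aware of earlier bounds on the memory that this requires.

Our contributions are as follows.

- First, for the full model of [10] with a large enough control weight, filters of order $r$ achieve the Nash error $O(1/r+1/N)$, uniformly over the observation times (Theorem 2.1).
- Second, we give a family of two-dimensional games, with coefficients satisfying the hypotheses of [10, Theorem 3.3], whose worst-case error is at least $c/r$ for $N\ge4r+2$. Thus no fixed order makes the worst-case error vanish as $N\to\infty$.
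- Third, in this family the $1/r$ law holds below the coupling value $\rho=8$ and fails above it. Strong coupling makes the decay slower than any prescribed power (Theorem 3.1). These lower bounds also cover nonlinear strategies with $r$ bits of memory.
- Finally, in a scalar model with strong enough coupling, the accuracy $N^{-1/2}$ of [10] requires a filter order above any prescribed power of $N$ (Theorem 4.1).

Several tools are borrowed. The upper bounds use Maurey's sampling argument [14] and factorizations of Schur multipliers. The limiting case of our $2\times2$ factorization is the norm $2/\sqrt3$ found by Livshits [12]. The lower bounds use the Hankel rank idea of Fliess [4] and a Gaussian form of the level-one inequality [16]. They also use the harmonic spaces of the Johnson scheme [3], which Razborov [15] applied to intersection matrices in communication complexity.

Section 2 formulates the problem and proves the general upper bound. Section 3 establishes the lower bounds and the threshold. Section 4 treats the network security model.

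## 2 LQ MFGs with Intermittent Observation

Let $W_0,\dots,W_N$ be independent scalar Brownian motions on $[0,T]$, with completed natural filtration $\{\mathcal F_t\}$. We write $\|\cdot\|$ for the $L^2$ norm of a random variable or process, and $y^{(N)}=\frac1N\sum_{i=1}^Ny_i$ for any family $(y_i)$. As in [10], agent $i$ has a control $u_i\in\mathbb R^k$ and a state $x_i\in\mathbb R^n$, with

$$
\begin{aligned}
dx_i={}&[Ax_i+Bu_i+\alpha x^{(N)}+b]dt+[Cx_i+Du_i+\beta x^{(N)}+\sigma]dW_i\\
&+[C_0x_i+D_0u_i+\beta_0x^{(N)}+\sigma_0]dW_0,\qquad x_i(0)=x.
\end{aligned}\tag{1}
$$

Its cost is

$$
\mathcal J_i(u)=\frac12\mathbb E\Big\{\int_0^T\big[\langle Q(x_i-x^{(N)}),x_i-x^{(N)}\rangle+\langle Ru_i,u_i\rangle\big]dt+\langle Gx_i(T),x_i(T)\rangle\Big\}.\tag{2}
$$

We keep the assumptions of [10].

**(A1)** All coefficients in (1) and (2) are deterministic, measurable and bounded.

**(A2)** $Q,R,G$ are symmetric, $Q\ge0$, $G\ge0$, and $R\ge\kappa I$ for some $\kappa>0$.

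A *schedule* is a family of deterministic Borel sets $O_1,\dots,O_N\subset[0,T]$, known to all agents. Agent $i$ observes $W_i$ and

$$
Y_i(t)=\int_0^t\mathbf 1_{O_i}\,dW_0 .
$$

As in [10], the states themselves are not observed. The decentralized set $\mathcal U_i$ consists of the square-integrable controls that are progressively measurable for $(Y_i,W_i)$. The centralized set $\mathcal U_i^c$ is defined in the same way with $(Y_i,W_1,\dots,W_N)$. If every $O_i$ is empty, these are the two control sets of [10].

For a profile $u$ with $u_i\in\mathcal U_i^c$, put

$$
\operatorname{Gap}(u)=\max_i\Big[\mathcal J_i(u)-\inf_{u_i'\in\mathcal U_i^c}\mathcal J_i(u_i',u_{-i})\Big].
$$

Thus $u$ is an $\varepsilon$-Nash equilibrium exactly when $\operatorname{Gap}(u)\le\varepsilon$.

**Definition 2.1.** A control $u_i\in\mathcal U_i$ has *order $r$* if $u_i=H\zeta+h$, where $\zeta$ takes values in $\mathbb R^r$, has a deterministic initial value, and solves

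$$
d\zeta=(F\zeta+f)dt+(F_1\zeta+f_1)dW_i+(F_0\zeta+f_0)dY_i .
$$

The coefficients are bounded deterministic functions of time. They may depend on $i$, $N$ and the whole schedule.

A control of order $r$ also has every higher order, and orders add under linear combinations. The feedback in [10] has order $n$.

**Problem (I).** For $N,r\ge1$, estimate

$$
\varepsilon_N(r)=\sup_{O_1,\dots,O_N}\ \inf\{\operatorname{Gap}(u):\text{ every }u_i\text{ has order }r\}.
$$

Throughout, $c$ and $K$ denote positive constants independent of $N$, $r$ and the schedule. For $1\le i\le N$, set

$$
\mathbb E_i=\mathbb E[\,\cdot\mid Y_i,W_1,\dots,W_N],\qquad \mathbb E_0=\mathbb E[\,\cdot\mid W_0],\qquad \mathcal P_t=\mathbb E[\,\cdot\mid\mathcal F_t],
$$

where the first two condition on entire paths. Each of these projections conditions on the white noise over a deterministic subset of $\{0,\dots,N\}\times[0,T]$. Hence they commute, and they preserve adaptedness. For square-integrable adapted $f$ and $j\ge1$, one checks on simple integrands that

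$$
\begin{aligned}
&\mathbb E_i\!\int\! f\,dW_0=\int\!\mathbb E_if\,dY_i,&&\mathbb E_i\!\int\! f\,dW_j=\int\!\mathbb E_if\,dW_j,\\
&\mathbb E_0\!\int\! f\,dW_0=\int\!\mathbb E_0f\,dW_0,&&\mathbb E_0\!\int\! f\,dW_j=0 .
\end{aligned}\tag{3}
$$

### 2.1 Open-loop decentralized strategies

Let $u$ and $v$ be square-integrable $\mathbb R^k$-valued processes, adapted to $(W_0,W_i)$ and to $W_0$ respectively. Consider the limiting average, the limiting state and the adjoint equation:

$$
\left\{
\begin{aligned}
dm={}&[(A+\alpha)m+Bv+b]dt+[(C_0+\beta_0)m+D_0v+\sigma_0]dW_0,\\
dz={}&[Az+Bu+\alpha m+b]dt+[Cz+Du+\beta m+\sigma]dW_i\\
&+[C_0z+D_0u+\beta_0m+\sigma_0]dW_0,\\
dp={}&-[A^\top p+C^\top q+C_0^\top q_0+Q(z-m)]dt+q\,dW_i+q_0\,dW_0,\\
m(0)={}&z(0)=x,\qquad p(T)=Gz(T).
\end{aligned}\right.\tag{4}
$$

These linear equations are solved one after another. By the standard $L^2$ estimates,

$$
B^\top p+D^\top q+D_0^\top q_0=\psi_i+\mathcal S_iu+\mathcal T_iv,
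$$

where $\|\psi_i\|\le K$ and the linear operators $\mathcal S_i,\mathcal T_i$ have norm at most $L$. The constant $L$ depends only on $T$ and on the bounds of the coefficients other than $R$.

For a decentralized profile $u$, define the residual

$$
\mathcal R_i(u)=Ru_i+\mathbb E_i\big(\psi_i+\mathcal S_iu_i+\mathcal T_i\mathbb E_0u^{(N)}\big).
$$

The consistency condition is $\mathcal R_i(u)=0$ for all $i$. To solve it, put

$$
P_{ij}=\tfrac12\mathbf 1_{i=j}+\tfrac1{2N},\qquad \varphi_i=-R^{-1}\mathbb E_i\psi_i,\qquad
\mathcal K_{ij}=-\frac{R^{-1}}{P_{ij}}\mathbb E_i\Big(\mathbf 1_{i=j}\mathcal S_i+\frac1N\mathcal T_i\mathbb E_0\Big).
$$

Then $P$ is a stochastic matrix, and $\mathcal K_{ij}$ maps $\mathcal U_j$ into $\mathcal U_i$.

**Lemma 2.1.** *Let (A1)–(A2) hold with $\kappa\ge8L$. Then the consistency condition is solved by*

$$
u_i^*=\sum_{l\ge0}\ \sum_{j_1,\dots,j_l}P_{ij_1}\cdots P_{j_{l-1}j_l}\;\mathcal K_{ij_1}\cdots\mathcal K_{j_{l-1}j_l}\varphi_{j_l},\tag{5}
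$$

*where $j_0=i$. Each control $\mathcal K_{ij_1}\cdots\mathcal K_{j_{l-1}j_l}\varphi_{j_l}$ has norm at most $K4^{-l}$ and order $4n2^l$.*

**Proof.** The consistency condition reads $u_i=\varphi_i+\sum_jP_{ij}\mathcal K_{ij}u_j$. Since $\|\mathcal K_{ij}\|\le2L/\kappa\le1/4$, the Neumann series gives (5) and the norm bound.

Suppose that $u$ and $v$ in (4) are affine functions of the solution $\zeta$ of an $r'$-dimensional linear equation driven by $(W_0,W_i)$. Then $X=(1,\zeta,m,z)$ solves an equation $dX=FXdt+F_1XdW_i+F_0XdW_0$. Write $z=\Pi_zX$ and $m=\Pi_mX$, and let $\Gamma$ solve the linear equation

$$
\dot\Gamma+\Gamma F+A^\top\Gamma+C^\top\Gamma F_1+C_0^\top\Gamma F_0+Q(\Pi_z-\Pi_m)=0,\qquad\Gamma(T)=G\Pi_z .
$$

Itô's formula gives $p=\Gamma X$, $q=\Gamma F_1X$ and $q_0=\Gamma F_0X$. By (3), $\mathbb E_iX$ solves the equation of $X$ with $Y_i$ in place of $W_0$. Therefore $\mathbb E_i(B^\top p+D^\top q+D_0^\top q_0)$ has order $r'+2n$.

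In particular, $\varphi_i$ has order $2n$. If $u_j$ has order $r$, then by (3) the pair $(\mathbf 1_{i=j}u_j,N^{-1}\mathbb E_0u_j)$ is of the above form with $r'\le2r$. Applying the argument with $x=b=\sigma=\sigma_0=0$ shows that $\mathcal K_{ij}u_j$ has order $2r+2n$. Induction gives the order $2n(2^{l+1}-1)\le4n2^l$. ∎

### 2.2 $\varepsilon$-Nash equilibrium analysis

**Theorem 2.1.** *Let (A1)–(A2) hold with $\kappa\ge8L$. Then, for all $N,r\ge1$,*

$$
\varepsilon_N(r)\le K\Big(\frac1r+\frac1N\Big).
$$

The proof needs one further estimate.

**Lemma 2.2.** *Let (A1)–(A2) hold, and let $u$ be a decentralized profile with $\max_j\|u_j\|\le K_0$. Then*

$$
\operatorname{Gap}(u)\le K\big(\max_i\|\mathcal R_i(u)\|^2+1/N\big),
$$

*where $K$ may depend on $K_0$.*

**Proof.** Let $m,z_j$ solve (4) for agent $j$, with inputs $u_j$ and $v=\mathbb E_0u^{(N)}$. By (3), $\mathbb E_0z^{(N)}-m$ solves a homogeneous linear equation with zero initial value, so it vanishes. The $z_j$ are conditionally independent given $W_0$ and have bounded second moments. Hence $\sup_t\mathbb E|z^{(N)}-m|^2\le K/N$. Gronwall's inequality, applied to $\max_j\mathbb E|x_j-z_j|^2$, gives

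$$
\sup_t\mathbb E\big(|x_i-z_i|^2+|x^{(N)}-m|^2\big)\le K/N.\tag{6}
$$

Let agent $i$ add $h\in\mathcal U_i^c$ to its control. Denote by $\tilde x_j$ the change in $x_j$, and by $\tilde z_i$ the change in $z_i$ when $m$ is frozen. Since $N|\tilde x^{(N)}|^2\le\sum_j|\tilde x_j|^2$, Gronwall's inequality yields $\sum_j\mathbb E|\tilde x_j(t)|^2\le K\|h\|^2$. Consequently,

$$
\sup_t\mathbb E\big(|\tilde x^{(N)}|^2+|\tilde x_i-\tilde z_i|^2\big)\le K\|h\|^2/N.\tag{7}
$$

By (6) and (7), the part of $\mathcal J_i(u_i+h,u_{-i})-\mathcal J_i(u)$ that is linear in $h$ differs by at most $K\|h\|N^{-1/2}$ from

$$
\mathbb E\Big\{\int_0^T\big[\langle Q(z_i-m),\tilde z_i\rangle+\langle Ru_i,h\rangle\big]dt+\langle Gz_i(T),\tilde z_i(T)\rangle\Big\}.
$$

Itô's formula for $\langle p,\tilde z_i\rangle$, together with $\mathbb E_ih=h$, shows that this equals $\mathbb E\int_0^T\langle\mathcal R_i(u),h\rangle dt$. The quadratic part is at least $\kappa\|h\|^2/2$. Minimizing over $\|h\|$ proves the lemma. ∎

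**Proof of Theorem 2.1.** For $r<8n$, apply Lemma 2.2 to $u=0$. Otherwise put $M=\lfloor r/(8n)\rfloor$ and $M_l=\lfloor M4^{-l}\rfloor$.

The $l$-th term of (5) is the mean, over a random path $(j_1,\dots,j_l)$, of a vector of norm at most $K4^{-l}$ in the Hilbert space $\mathcal U_i$. If $M_l\ge1$, the average over $M_l$ independent paths has mean square error at most $K^216^{-l}/M_l$. Fix a choice of paths with at most this squared error. If $M_l=0$, drop the term. In both cases the error is at most $K2^{-l}M^{-1/2}$.

Summing over $l$ gives controls with $\|u_i-u_i^*\|\le KM^{-1/2}$. Their order is at most $\sum_lM4^{-l}\,4n2^l\le r$. Hence $\|u_i\|\le K$ and $\|\mathcal R_i(u)\|^2\le K/r$, and Lemma 2.2 applies. ∎

**Remark 2.1.** A Nash error $O(1/N)$ was obtained by Huang and Yang [7] for LQ games with state feedback. Our concern is the term $1/r$.

**Remark 2.2.** No result of [10] is used in our proofs. The gains in [10, Theorem 3.1] need a correction when $D_0\ne0$. For example, take $dx_i=u_i\,dt+u_i\,dW_0$, $Q=0$, $R=G=T=x=1$ and $O_i=\emptyset$. The cost is $\frac12\mathbb E[2\int u_i^2dt+(1+\int u_idt)^2]$, so the optimal control is $-1/3$. The formula there gives $u_i(0)=-P(0)/(1+P(0))$, where the Riccati solution satisfies $1/P(0)-\ln P(0)=2$. Thus $P(0)\ne1/2$, and the two controls differ.

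## 3 Lower Bounds for Feedback Decentralized Strategies

Fix constants $\delta>0$ and $R>0$. Let $n=2$, $k=1$, $T=3$ and $x=0$, and consider

$$
\left\{
\begin{aligned}
dx_{i,1}&=\delta x_1^{(N)}dt+e^{\delta(t-3)}\mathbf 1_{[0,1]}\,dW_0,\\
dx_{i,2}&=\big[\delta x_2^{(N)}+\mathbf 1_{(2,3]}u_i\big]dt+\mathbf 1_{(1,2]}x_{i,1}\,dW_0,\\
\mathcal J_i(u)&=\frac12\mathbb E\Big[R\int_0^3u_i^2\,dt+x_{i,2}(3)^2\Big].
\end{aligned}\right.\tag{8}
$$

Here $\alpha=\delta I$ and $\beta=\beta_0=0$. The sign condition of [10, Theorem 3.3] holds because $C=D=0$. Define the coupling parameter

$$
\rho=\frac{e^\delta-1-\delta}{\delta(1+R)}.\tag{9}
$$

To cover nonlinear strategies, we also use a second notion of memory.

**Definition 3.1.** A control $u_i\in\mathcal U_i^c$ *keeps $r$ bits* if there is an $\mathcal F_1$-measurable random variable $Z$, taking at most $2^r$ values, such that $u_i$ on $(1,3]$ is a measurable function of $Z$ and of the noise increments after time $1$.

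Only the memory at time $1$ is restricted. Computation before and after that time is arbitrary.

**Theorem 3.1.** *The game (8) has a unique Nash equilibrium for every $N$ and every schedule. The following statements hold with constants depending only on $\delta$ and $R$.*

1. *For every $\rho>0$, we have $\varepsilon_N(r)\ge c/r$ whenever $N\ge4r+2$.*
2. *If $\rho<8$, then $\varepsilon_N(r)\le K/r$ for all $N$ and $r$.*
3. *If $\rho>8$, there is $\gamma=\gamma(\rho)\in(0,1)$ such that*
$$
\varepsilon_N(r)\ge c\,r^{-\gamma}\qquad\text{whenever }N\ge K\ln(2r).
$$
*One can take $\gamma(\rho)=O(1/\ln\rho)$ as $\rho\to\infty$. Moreover, $\varepsilon_N(r)\le Kr^{-8/\rho}$ for all $N$ and $r$.*
4. *For $N\ge2$, we have $\varepsilon_N(r)>0$ if $r<2^{N-1}$, and $\varepsilon_N(r)=0$ if $r>2^{N-1}$.*

*The lower bounds in parts 1 and 3 remain true if "has order $r$" is replaced by "keeps $r$ bits" in Problem (I).*

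For large $R$, the game (8) satisfies the hypothesis of Theorem 2.1. Part 1 therefore shows that Theorem 2.1 is sharp for $N\ge4r+2$.

We prove Theorem 3.1 through four lemmas. Up to time $2$, all agents have the same state. Solving (8) gives

$$
x_{i,2}(3)=X_i:=\theta+\int_2^3\big(u_i+a\,u^{(N)}\big)dt,\tag{10}
$$

where

$$
a(t)=e^{\delta(3-t)}-1,\qquad\theta=W_0(1)\big(W_0(2)-W_0(1)\big).
$$

Put

$$
w=\Big(1+\frac aN\Big)\mathbf 1_{(2,3]},\quad w_1=\int_2^3w\,dt,\quad\rho_N=\frac{\int_2^3aw\,dt}{R+w_1},\quad\bar{\mathbb E}=\frac1N\sum_{i=1}^N\mathbb E_i .
$$

Since $\rho=\int_2^3a\,dt/(1+R)$ and $\int_2^3a^2dt\ge(\int_2^3a\,dt)^2$, we have

$$
\rho\le\rho_N\le\rho+K/N.\tag{11}
$$

**Lemma 3.1.** *Let $\theta$ be any square-integrable function of $W_0|_{[0,2]}$. The game with costs $\frac12(R\|u_i\|^2+\|X_i\|^2)$, where $X_i$ is given by (10), has the unique Nash equilibrium*

$$
\bar u_i=-\frac{w}{R+w_1}\Theta_i,\qquad\Theta_i=\mathbb E_i\Theta,\qquad\Theta=(I+\rho_N\bar{\mathbb E})^{-1}\theta .
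$$

*Every profile $u$ satisfies*

$$
c\max_i\|u_i-\bar u_i\|^2\le\operatorname{Gap}(u)\le K\max_i\|u_i-\bar u_i\|^2.\tag{12}
$$

**Proof.** Put $g_i(t)=Ru_i(t)+w(t)\mathcal P_t\mathbb E_iX_i$, so that $g_i\in\mathcal U_i^c$. For $h\in\mathcal U_i^c$,

$$
\mathcal J_i(u_i+h,u_{-i})-\mathcal J_i(u)=\mathbb E\int_0^3g_ih\,dt+\frac R2\|h\|^2+\frac12\Big\|\int_2^3wh\,dt\Big\|^2 .
$$

Hence $\operatorname{Gap}(u)$ lies between two constant multiples of $\max_i\|g_i\|^2$.

The operator $\bar{\mathbb E}$ is nonnegative and commutes with $\mathbb E_0$ and $\mathcal P_2$. Thus $\Theta$ is well defined, and $\Theta_i$ is a function of $Y_i|_{[0,2]}$. For the profile $\bar u$, we have $X_i=\Theta-\frac{w_1}{R+w_1}\Theta_i$. Therefore $\mathbb E_iX_i=\frac R{R+w_1}\Theta_i$ and $g_i=0$.

For a general profile, put $\tilde u=u-\bar u$ and $\pi_i=\mathbb E_i\int_2^3(\tilde u_i+a\tilde u^{(N)})dt$. Then

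$$
g_i(t)=R\tilde u_i(t)+w(t)\mathcal P_t\pi_i,\tag{13}
$$

which gives the upper bound in (12). Substituting (13) into the definition of $\pi_i$ yields

$$
(R+\mathcal C_1)\pi_i+\mathcal C_2\mathbb E_i\pi^{(N)}=\mathbb E_i\int_2^3(g_i+ag^{(N)})dt,\tag{14}
$$

where $\mathcal C_1=\int_2^3w\mathcal P_tdt$ and $\mathcal C_2=\int_2^3aw\mathcal P_tdt$.

The operators $\mathcal C_1,\mathcal C_2,\bar{\mathbb E}$ are self-adjoint, nonnegative and commute. Hence $R+\mathcal C_1+\mathcal C_2\bar{\mathbb E}\ge R$. Averaging (14) over $i$ gives $\|\pi^{(N)}\|\le K\max_j\|g_j\|$. The same bound follows for $\pi_i$ from (14), and then for $\tilde u_i$ from (13). This proves (12), and with it uniqueness. ∎

For $\Phi\in L^2([0,1]\times[1,2])$, let

$$
\mathcal I(\Phi)=\int_1^2\!\int_0^1\Phi(s,t)\,dW_0(s)\,dW_0(t).
$$

This map is an isometry, and $\theta=\mathcal I(1)$ in the game (8). By (3), $\mathbb E_j$ acts on kernels as multiplication by $\mathbf 1_{O_j}(s)\mathbf 1_{O_j}(t)$. Consequently $\Theta_i=\mathcal I(\Phi_i)$, where

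$$
\Phi_i(s,t)=\frac{\mathbf 1_{O_i}(s)\mathbf 1_{O_i}(t)}{1+\rho_N\mu(s,t)},\qquad\mu(s,t)=\frac1N\sum_{j=1}^N\mathbf 1_{O_j}(s)\mathbf 1_{O_j}(t).\tag{15}
$$

Thus $\mu(s,t)$ is the fraction of agents who see both increments. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of a kernel $\Phi$, and put $\tau_r(\Phi)=\sum_{j>r}\lambda_j^2$. This is the squared $L^2$ distance from $\Phi$ to the kernels of rank at most $r$.

**Lemma 3.2.** *Fix a schedule in the game (8).*

*(a) Some profile of order $r$ has $\operatorname{Gap}(u)\le K\max_i\tau_{r-1}(\Phi_i)$.*

*(b) If $u_i$ has order $r$, then $\operatorname{Gap}(u)\ge c\,\tau_r(\Phi_i)$.*

*(c) If $u_i$ keeps $r$ bits, then $\operatorname{Gap}(u)\ge c\,\tau_{2r}(\Phi_i)$.*

*In (b) and (c), the other agents may use any admissible controls.*

**Proof.** For $s\in O_i$, the function $\Phi_i(s,\cdot)$ depends only on the set $\{j\ne i:s\in O_j\}$. Hence

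$$
\operatorname{rank}\Phi_i\le2^{N-1}.\tag{16}
$$

Write the singular value decomposition as $\Phi_i(s,t)=\sum_j\lambda_je_j(s)f_j(t)$, with all $\lambda_j>0$. The functions $e_j,f_j$ are bounded and vanish outside $O_i$. The variables $\xi_j=\int_0^1e_jdW_0$ and $\eta_j=\int_1^2f_jdW_0$ are independent standard Gaussians, and $\Theta_i=\sum_j\lambda_j\xi_j\eta_j$. In particular,

$$
\mathbb E[\Theta_i\eta_j\mid\mathcal F_1]=\lambda_j\xi_j.\tag{17}
$$

For (a), start from $\zeta(0)=0$ and let

$$
d\zeta_j=\mathbf 1_{[0,1]}e_j\,dY_i\quad(j<r),\qquad d\zeta_r=\mathbf 1_{(1,2]}\sum_{j<r}\lambda_jf_j\zeta_j\,dY_i,
$$

where terms beyond the rank are zero. Take $u_i=-w\zeta_r/(R+w_1)$. Then $\|\zeta_r(2)-\Theta_i\|^2=\tau_{r-1}(\Phi_i)$, and (12) applies.

For (b) and (c), put $V=-\frac{R+w_1}{w_1}\int_2^3u_idt$ and $V_j=\mathbb E[V\eta_j\mid\mathcal F_1]$. By (12), the conditional Bessel inequality and (17),

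$$
\operatorname{Gap}(u)\ge c\|V-\Theta_i\|^2\ge c\sum_j\|V_j-\lambda_j\xi_j\|^2 .
$$

Suppose that all $V_j$ lie in a closed subspace $\mathcal M$. Let $\omega_j\in[0,1]$ be the squared norm of the projection of $\xi_j$ onto $\mathcal M$. The last sum is then at least $\sum_j\lambda_j^2(1-\omega_j)$. This is at least $\tau_{r'}(\Phi_i)$ for any integer $r'\ge\sum_j\omega_j$.

In case (b), $V$ is an affine function of $\zeta(1)$ whose coefficients are independent of $\mathcal F_1$. We may take $\mathcal M=\operatorname{span}\{1,\zeta_1(1),\dots,\zeta_r(1)\}$. The $\xi_j$ are orthonormal and centered, so $\sum_j\omega_j\le r$.

In case (c), we may take $\mathcal M=L^2(\sigma(Z))$. Let $S$ be an atom of $\sigma(Z)$, and put $y=\mathbb E[\xi\mid S]$, where $\xi=(\xi_j)_j$. Jensen's inequality gives

$$
e^{|y|^2}\le\mathbb E\big[e^{\langle y,\xi\rangle}\mid S\big]\le e^{|y|^2/2}/\mathbb P(S).
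$$

Thus $|y|^2\le2\ln(1/\mathbb P(S))$. Averaging over the at most $2^r$ atoms gives $\sum_j\omega_j\le2r\ln2\le2r$. ∎

The next lemma explains the number $8$.

**Lemma 3.3.** *For every schedule and every $i$,*

$$
\tau_{r-1}(\Phi_i)\le
\begin{cases}
\big(\frac8{8-\rho_N}\big)^2\,r^{-1},&\rho_N<8,\\[1mm]
\big(\frac{\rho_N}{\rho_N-8}\big)^2\,r^{-8/\rho_N},&\rho_N>8 .
\end{cases}
$$

**Proof.** Given $y\ge0$, choose $\phi\in[0,\pi/6]$ with $\cos^2\phi=(3+e^{-y})/4$. Put $J=\operatorname{diag}(1,-1)$ and

$$
v_0=\frac{(\cos\frac\phi2,\ \sin\frac\phi2)}{\sqrt{\cos\phi}},\qquad v_1=\frac{(\cos\frac{3\phi}2,\ -\sin\frac{3\phi}2)}{\sqrt{\cos\phi}} .
$$

Then $\langle v_0,Jv_0\rangle=\langle v_0,Jv_1\rangle=1$ and $\langle v_1,Jv_1\rangle=4\cos^2\phi-3=e^{-y}$. The arithmetic-geometric mean inequality gives $\cos^2\phi\ge e^{-y/4}$. Therefore, for $\iota,\iota'\in\{0,1\}$,

$$
e^{-y\iota\iota'}=\langle v_\iota,Jv_{\iota'}\rangle,\qquad|v_\iota|^2\le e^{y/8}.\tag{18}
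$$

By (15), $\Phi_i=\int_0^\infty e^{-h}\Psi_h\,dh$, where

$$
\Psi_h(s,t)=\mathbf 1_{O_i}(s)\mathbf 1_{O_i}(t)e^{-h\rho_N\mu(s,t)}.
$$

Apply (18) with $y=h\rho_N/N$, and set $\mathbf v(s)=\mathbf 1_{O_i}(s)\bigotimes_{j=1}^Nv_{\mathbf 1_{O_j}(s)}$. We obtain

$$
\Psi_h(s,t)=\langle\mathbf v(s),J^{\otimes N}\mathbf v(t)\rangle,\qquad|\mathbf v(s)|^2\le e^{h\rho_N/8}.
$$

This writes $\Psi_h$ as a product of two Hilbert–Schmidt operators. Its trace norm therefore satisfies $\|\Psi_h\|_{\rm tr}\le e^{h\rho_N/8}$.

Every kernel satisfies $\tau_{r-1}(\Phi)\le\lambda_r\|\Phi\|_{\rm tr}\le\|\Phi\|_{\rm tr}^2/r$. If $\rho_N<8$, integration in $h$ gives $\|\Phi_i\|_{\rm tr}\le8/(8-\rho_N)$, which proves the first bound.

If $\rho_N>8$, split the integral at $h_0=4\rho_N^{-1}\ln r$. The first part has trace norm at most $\frac8{\rho_N-8}\sqrt r\,e^{-h_0}$. The second has $L^2$ norm at most $e^{-h_0}$, because $|\Psi_h|\le1$. Hence $\tau_{r-1}(\Phi_i)^{1/2}\le\frac{\rho_N}{\rho_N-8}e^{-h_0}$, which is the second bound. ∎

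We now construct the schedules for the lower bounds. Fix $q\in(0,1)$ and $1\le d<N$. Choose finite unions of intervals $S_0,\dots,S_d\subset[0,1]$ that are independent under Lebesgue measure, each of measure $q$. Form $d+1$ groups of $\lfloor N/(d+1)\rfloor$ agents. Group $j$ observes the common noise on $S_j\cup(1+S_j)$, and the remaining agents never observe it. Put

$$
\nu=\frac{\rho_N}N\Big\lfloor\frac N{d+1}\Big\rfloor .
$$

**Lemma 3.4.** *For this schedule and any agent $i$ in one of the groups, $\Phi_i$ has rank $2^d$. For $1\le l\le d/2$, at least $\binom dl-\binom d{l-1}$ of its singular values are no smaller than*

$$
\lambda_*=\frac q\nu\cdot\frac{[q(1-q)]^l\,l!}{(\nu^{-1}+q^2d+l+1)^{l+1}} .\tag{19}
$$

**Proof.** By symmetry, let $i$ belong to group $0$. Partition $S_0$ into cells according to the set $I=\{j\ge1:s\in S_j\}$, and partition $1+S_0$ in the same way. The cell $I$ has measure $qp_I$, where $p_I=q^{|I|}(1-q)^{d-|I|}$. In the bases of normalized indicators, $\Phi_i$ is the symmetric matrix

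$$
\mathbf\Phi(I,I')=\frac{q\sqrt{p_Ip_{I'}}}{1+\nu+\nu|I\cap I'|}.
$$

Put $z=(\sqrt{1-q},\sqrt q)^\top$, $\mathbf e=(0,1)^\top$ and $M_y=zz^\top-qy\,\mathbf e\mathbf e^\top$. Since $(1+\nu+\nu j)^{-1}=\nu^{-1}\int_0^1(1-y)^{1/\nu+j}dy$, we have

$$
\mathbf\Phi=\frac q\nu\int_0^1(1-y)^{1/\nu}M_y^{\otimes d}\,dy.\tag{20}
$$

Let $\Sigma$ be the invertible matrix with columns $z$ and $\mathbf e$. Then $M_y=\Sigma\operatorname{diag}(1,-qy)\Sigma^\top$, and $\Sigma$ does not depend on $y$. By (20), $\mathbf\Phi$ is congruent to the diagonal matrix with entries $\frac q\nu\int_0^1(1-y)^{1/\nu}(-qy)^{|I|}dy$. None of these vanishes, so the rank is $2^d$.

Next, let $z^\perp$ be a unit vector orthogonal to $z$. Let $z_I$ be the tensor product with $z^\perp$ in the positions of $I$ and $z$ elsewhere. Define

$$
\mathcal H=\Big\{\sum_{|I|=l}h_Iz_I:\ \sum_{I\supset I'}h_I=0\ \text{ whenever }|I'|=l-1\Big\}.
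$$

Then $\dim\mathcal H\ge\binom dl-\binom d{l-1}$. Summing the constraints shows that they also hold for every $|I'|<l$.

We have $m_y:=\langle z,M_yz\rangle=1-q^2y>0$ and $\det M_y=-q(1-q)y$. Gaussian elimination in the basis $(z,z^\perp)$ gives

$$
M_y=U^\top\operatorname{diag}(m_y,\det M_y/m_y)\,U,\qquad Uz=z,\quad Uz^\perp=z^\perp+t_yz,
$$

for some number $t_y$. Now $U^{\otimes d}z_I=\sum_{I'\subset I}t_y^{|I\setminus I'|}z_{I'}$, so $U^{\otimes d}$ fixes every vector of $\mathcal H$. For a unit vector $h\in\mathcal H$, it follows that

$$
\langle h,M_y^{\otimes d}h\rangle=(\det M_y)^l\,m_y^{d-2l}.
$$

The sign is $(-1)^l$ for all $y>0$, so there is no cancellation in (20). Since $1\ge m_y\ge(1-y)^{q^2}$,

$$
(-1)^l\langle h,\mathbf\Phi h\rangle\ge\frac q\nu[q(1-q)]^l\int_0^1y^l(1-y)^{1/\nu+q^2d}dy\ge\lambda_* .
$$

The last step uses $\int_0^1y^l(1-y)^sdy=l!/[(s+1)\cdots(s+l+1)]$. The min-max principle completes the proof. ∎

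**Proof of Theorem 3.1.** Existence and uniqueness follow from Lemma 3.1.

*Part 4.* If $r>2^{N-1}$, then (16) and Lemma 3.2(a) give $\varepsilon_N(r)=0$. If $r<2^{N-1}$, use Lemma 3.4 with $d=N-1$, followed by Lemma 3.2(b).

*The upper bounds.* Let $\rho<8$. By (11), there is $N_0$ such that $\rho_N\le(8+\rho)/2$ for $N\ge N_0$. For these $N$, Lemmas 3.2(a) and 3.3 give part 2. For $N<N_0$, it follows from Lemma 3.2(a), (16) and $|\Phi_i|\le1$.

Let $\rho>8$. If $N<\ln r$, then $\varepsilon_N(r)=0$ by (16) and Lemma 3.2(a). If $N\ge\ln r$, then (11) gives $r^{-8/\rho_N}\le Kr^{-8/\rho}$, and Lemmas 3.2(a) and 3.3 apply.

For the lower bounds in parts 1 and 3, it suffices to bound $\tau_{2r}(\Phi_i)$ from below. By Lemma 3.2, this covers both notions of memory.

*Part 1.* Take $q=1/2$, $l=1$ and $d=4r+1$. For $N\ge d+1$, we have $\rho/4\le\nu d\le K$. Thus (19) gives $\lambda_*\ge c/d$. At least $4r$ singular values are this large, so $\tau_{2r}(\Phi_i)\ge2r\lambda_*^2\ge c/r$.

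*The lower bound in part 3.* For $q\in(0,1)$ and an integer $p\ge4$, put

$$
\Xi=\frac1{\rho(1-2/p)}+q^2+\frac2p,\qquad\chi=\frac{q(1-q)(1-1/p)}{\Xi}.
$$

For $q=1/4$, the value $\chi$ tends to $3\rho/(16+\rho)$ as $p\to\infty$. This limit exceeds $1$ exactly when $\rho>8$. We may therefore fix $q$ and $p$, depending only on $\rho$, with $\chi>1$.

Let $\Lambda_0=1$ and $\Lambda_l=((p-1)l)^l/l!$. The ratios $\Lambda_{l+1}/\Lambda_l$ lie in $[p-1,ep]$. Let $l$ be the least integer with $\Lambda_l\ge8r$. Then

$$
\Lambda_l\le8epr,\qquad\frac{\ln r}{\ln(ep)}\le l\le K\ln(2r).
$$

Take $d=pl$, and suppose that $N\ge pd$. This holds if $N\ge K\ln(2r)$ with $K$ large enough. By (11),

$$
K\ge\nu d\ge\rho\Big(\frac d{d+1}-\frac dN\Big)\ge\rho\Big(1-\frac2p\Big).
$$

Hence $\nu^{-1}+q^2d+l+1\le\Xi d$. Since $l!/d^l=(1-1/p)^l/\Lambda_l$, formula (19) gives $\lambda_*\ge c\chi^l/\Lambda_l$. Also,

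$$
\binom dl-\binom d{l-1}\ge\frac12\binom dl\ge\frac{\Lambda_l}2\ge2r+\frac{\Lambda_l}4 .
$$

Therefore

$$
\tau_{2r}(\Phi_i)\ge\frac{\Lambda_l}4\lambda_*^2\ge\frac{c\chi^{2l}}r\ge c\,r^{-\gamma},\qquad\gamma=1-\frac{2\ln\chi}{\ln(ep)}<1 .
$$

The upper bound already proved forces $\gamma\ge8/\rho>0$.

Finally, for $\rho>100$ choose instead $q=\rho^{-1/2}$ and $p=\lceil\rho\rceil$. Then $\Xi\le5/\rho$ and $\chi\ge\sqrt\rho/10>1$. Consequently $\gamma\le\ln(200e)/\ln(2e\rho)=O(1/\ln\rho)$. ∎

**Remark 3.1.** The example needs both differing schedules and a state-dependent diffusion. If all $O_i$ coincide, then (15) has rank at most one, and the exact equilibrium has order $2$. If $x_{i,1}dW_0$ in (8) is replaced by $dW_0$, then $\theta$ is a Wiener integral. By Lemma 3.1 so is $\Theta_i$, and order $1$ suffices for every schedule.

**Remark 3.2.** The lower bounds persist arbitrarily close to the information structure of [10]. Replacing each $S_j$ by $\eta S_j$, with $0<\eta<1$, multiplies all singular values by $\eta$. The same rates thus hold, with $c$ replaced by $c\eta^2$, when nobody observes the common noise outside a set of measure $2\eta$.

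**Remark 3.3.** The series $\sum_l(-\rho_N\bar{\mathbb E})^l\theta$ of higher-order expectations can diverge as soon as $\rho_N>1$. The $1/r$ law therefore holds well beyond its guaranteed range of convergence. We do not determine the rate at $\rho=8$, or the exact exponent for $\rho>8$.

## 4 Application to a Network Security Model

In [10, Section 4], the scalar state $x_i$ is the safety level of a network user, and $u_i$ is that user's investment in security. We consider a three-period variant. A common threat first shifts the safety level and then acts in proportion to it. The users invest in the last period:

$$
\begin{aligned}
dx_i&=\big[\delta x^{(N)}+\mathbf 1_{(2,3]}u_i\big]dt+\big[e^{\delta(t-3)}\mathbf 1_{[0,1]}+\mathbf 1_{(1,2]}x_i\big]dW_0,\qquad x_i(0)=0,\\
\mathcal J_i(u)&=\frac12\mathbb E\Big[R\int_0^3u_i^2\,dt+x_i(3)^2\Big].
\end{aligned}\tag{21}
$$

User $i$ monitors the threat only during its shifts $O_i$. Let $\rho$ be given by (9). Let $r_N$ be the least order with $\varepsilon_N(r_N)\le N^{-1/2}$, and set $r_N=\infty$ if there is none.

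**Theorem 4.1.** *All lower bounds of Theorem 3.1 hold for the scalar game (21). In particular, for large $N$,*

$$
r_N\ge cN^{1/2}\quad\text{for every }\rho>0,\qquad r_N\ge cN^{1/(2\gamma(\rho))}\quad\text{for }\rho>8 .
$$

**Proof.** The terminal state has the form (10), with $\theta$ replaced by

$$
\theta'=W_0(1)\exp\big(W_0(2)-W_0(1)-\tfrac12\big).
$$

Thus Lemma 3.1 applies. Denote the corresponding variables by $\Theta_i'$.

Let $\mathcal W_l$ be the tensor product of the first Wiener chaos of $W_0$ on $[0,1]$ with the $l$-th chaos of its increments on $[1,2]$. Then $\theta'\in\bigoplus_{l\ge0}\mathcal W_l$, and its component in $\mathcal W_1$ is $\mathcal I(1)$. By (3), each $\mathbb E_j$ preserves each $\mathcal W_l$. Hence the component of $\Theta_i'$ in $\mathcal W_1$ is $\mathcal I(\Phi_i)$.

The other components are conditionally orthogonal to $\eta_j$ given $\mathcal F_1$, so (17) holds for $\Theta_i'$. Parts (b) and (c) of Lemma 3.2 use only (12) and (17). They remain valid, and so do the lower bounds derived from them.

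For the last assertion, take $r$ to be the integer part of a small multiple of $N^{1/2}$, or of $N^{1/(2\gamma)}$. For large $N$, the corresponding condition in Theorem 3.1 holds and gives $\varepsilon_N(r)>N^{-1/2}$. Since $\varepsilon_N$ is nonincreasing, $r_N>r$. ∎

For the game (8), the upper bounds are also available. There $r_N$ has exact order $N^{1/2}$ when $\rho<8$, and it grows at least like a strictly larger power of $N$ when $\rho>8$. With $R=1$, the threshold is $\delta\approx4.31$. In both games, a large fixed $\delta$ makes $1/(2\gamma)$ as large as we wish. For the worst schedules, a single user's filter must then be much larger than the state of the entire network.
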